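# Beyond Fixed Allocation: One Gaussian Replay Design Is Rate-Optimal Everywhere Exactly When There Are at Most Five Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

A human–AI workflow earns its place only by beating every baseline that could replace it, and the evidence has to be bought by replaying tasks. Khosravi and Huo optimize this purchase for two baselines when the replay probabilities are fixed before evaluation begins. We ask how far any design, however adaptive, can improve on theirs. We assume independent Gaussian replays, known variances and costs, finitely many task strata, and a hard budget. For at most five baselines we find the least sufficient budget, to first order as the false-claim or the miss probability tends to zero. The lower bound covers designs tuned to the true gains, yet it is attained by a pilot-free rule that certifies the baselines one at a time. With two baselines, the best allocation fixed in advance spends up to twice this minimum, and it wastes most when the comparisons are equally hard. The number five is sharp. For any prescribed false-claim exponent, a design with the best miss exponent at every instance exists if and only if there are at most five baselines. For any number of baselines, we identify exactly the instances at which the exponent of the one-at-a-time rule can be beaten, and we show that the rule asymptotically spends at most twice the minimum.

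## 1 Introduction

**The design question.** An organization that runs a human and an agent together needs to know whether the pair beats each of them alone. It may also have further baselines to rule out, such as a second agent or a less experienced human. Baseline outcomes are seen only through paid replays. Khosravi and Huo [1] propose TEAM-Design, which plans these replays from a pilot, and prove that its square-root rule solves a minimax allocation problem.

**The missing lower bound.** That theorem compares allocations chosen before any evaluation outcome is seen. It does not cover designs that react to the outcomes. The experiments in [1] suggest that the restriction matters: a rule that interleaves measurement and estimation has higher power, but is set aside because it exceeds the nominal false-claim rate. This leaves a basic question.

> *What is the smallest budget with which any valid design can show that the workflow beats every baseline, and can one design achieve it without knowing the gains?*

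The obstacle is that a valid design may claim success on any data that are sufficiently unlikely under every null instance. An apparent change over time in one baseline's mean is unlikely under all of them, so it can count toward every comparison at once. A lower bound has to cover designs that exploit this. We show that, to first order, the opportunity is worthless with five baselines and has value with six.

**Related work.** Requiring every comparison to pass gives an intersection–union test [2], whose power non-monotone rejection regions can improve at a fixed sample size [3]. With one stream on a finite alphabet and a simple null, Hoeffding's test has the best miss exponent at all alternatives simultaneously [4]. We ask when that property survives a choice of what to sample.

Adaptive testing goes back to Chernoff [5]. For expected cost, the optimal rate for testing the lowest mean is known [6], and in general no adaptive rule beats the best design in fixed blocks [7]. Under a hard budget, Kartik, Nayyar and Mitra [8] find the best false-claim exponent for finitely many hypotheses when the miss probability decays subexponentially. Open-loop sampling is optimal there too. We determine the trade-off when the miss probability is also exponentially small, where adaptivity does help.

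The closest results on uniform optimality are negative, and concern identification with no prescribed false-claim level. Degenne [9] shows that no algorithm matches the static oracle everywhere for deciding whether all means are positive. Goldberger [10] proves the same for best-arm identification with three or more arms. In that problem, adaptive designs can nevertheless dominate uniform sampling [11], and adversaries whose means vary over time appear in the minimax analysis of [12].

The rule that attains our bound uses standard parts: repeated significance tests [13], and the practice of dropping a co-primary endpoint once it is significant [14]. Our change-of-measure lemma is a form of fully adaptive Gaussian composition [15]. The new results are the converses and the constructions that show where they stop.

**Contributions.** All results are for the Gaussian model of Section 2.

- **The exact budget.** For at most five baselines, we prove a finite-sample lower bound on every design and match it to first order with one pilot-free rule. This determines how far TEAM-Design can be improved in this model.
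- **Five is the limit.** A design with the best miss exponent at every instance exists exactly when there are at most five baselines. An explicit inequality decides, instance by instance, whether the pilot-free rule is optimal.
- **Beyond five, the loss is at most two.** The budget formula asymptotically overstates the minimum by at most a factor of two, and no smaller factor works for all numbers of baselines.

**Paper organization.** Section 2 sets up the model and Section 3 describes the rule. Section 4 states the guarantees, and Section 5 works through their consequences. Appendix A contains the proofs.

## 2 Problem formulation

There are $K\ge2$ baselines, and tasks fall into finitely many strata $w$ with known shares $p_w>0$. Replaying baseline $j$ on a fresh task from stratum $w$ costs $c_{jw}>0$. It returns an independent observation

$$X\sim\mathcal N(\theta_{jw},s_{jw}),$$

where $s_{jw}>0$ is known and the *instance* $\theta=(\theta_{jw})$ is an unknown real array. The workflow's gain over baseline $j$, less the improvement required of it, is $\Delta_j-\delta_j=\sum_w p_w\theta_{jw}$.

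This is a large-pool Gaussian version of the model in [1]. The workflow's mean outcome is treated as known, and $X$ is that mean minus $\delta_j$ and the replayed outcome. With one stratum, unit costs and unit variances, it is the model of the Gaussian acquisition study in [1, Appendix B.3].

Put

$$V_j=\Big(\sum_w p_w\sqrt{s_{jw}c_{jw}}\Big)^2,\qquad \mu_j=\frac{\Delta_j-\delta_j}{\sqrt{V_j}},\qquad \bar c=\max_j\sum_w c_{jw}.$$

We call $\mu_j$ the *score* of comparison $j$. An instance is *positive* if every score is positive, and *null* otherwise. For a positive instance, let $H=\sum_j\mu_j^{-2}$.

A *design* with budget $B$ chooses each replay from the past, possibly at random, and never spends more than $B$. It then either claims that the workflow beats every baseline or does not. It has *level* $\alpha$ if it claims with probability at most $\alpha$ at every null instance. At a positive instance, failing to claim is a *miss*.

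Let $B^\star(\theta;\alpha,\beta)$ be the infimum of the budgets at which some level-$\alpha$ design misses at $\theta$ with probability at most $\beta$. The design may be tuned to $\theta$.

A *committed* design lists all its replays before seeing their outcomes. It may plan from a free independent pilot of any size, and it must have level $\alpha$ given the pilot and the list. Let $B_{\rm com}$ be the corresponding infimum. TEAM-Design has this form, except that its budget holds in expectation and its level asymptotically.

Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. With the true gains and no probability floor, the program in [1] spends in proportion to $\mu_j^{-2}$, and the requirement in [1, Proposition 4.1] becomes $B\ge(z_\alpha+z_{\beta/2})^2H$.

To compare designs across instances, fix $a>0$ and consider families $\pi$ with one design for each budget. A family is *$a$-valid* if its level is at most $\exp\{-(a^2-o(1))B/2\}$ as $B\to\infty$. Its *miss exponent* is

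$$e_\pi(\theta)=\liminf_{B\to\infty}-\frac2B\log P_\theta(\text{miss}).$$

An $a$-valid family is *uniformly optimal* if no $a$-valid family has a larger miss exponent at any positive instance.

## 3 Serial replay

**Buying a batch.** Within one baseline we keep the square-root allocation. A *batch of size $h$* for baseline $j$ buys $\lceil hp_w\sqrt{s_{jw}/(c_{jw}V_j)}\,\rceil$ replays in each stratum $w$, at total cost at most $h+\bar c$. If $\bar X_w$ are the stratum averages, then $h\sum_wp_w\bar X_w/\sqrt{V_j}$ is normal with mean $\mu_jh$ and variance at most $h$. We add independent centered Gaussian noise to make the variance exactly $h$, and call the result the batch's output.

**Making the decision.** Let $U_j(t)\sim\mathcal N(\mu_jt,t)$ be the sum of the outputs for baseline $j$ after batches of total size $t$.

> **Algorithm 1 (Serial).** Given $B$ and $\alpha<1/2$:
> 1. Set $h=\sqrt B$, $n=\lfloor B/(h+\bar c)\rfloor$ and $x_B=z_{\alpha/n}$. If $n=0$, make no claim.
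> 2. Buy batches of size $h$, always for a baseline that is not yet certified.
> 3. Certify baseline $j$ the first time $U_j(t)>x_B\sqrt t$.
> 4. Claim if all baselines are certified within $n$ batches.

Serial uses neither the gains nor the target $\beta$. The order in which it visits uncertified baselines does not affect its decision.

## 4 Theoretical guarantees

We first describe the budget that Serial needs, then show that nothing smaller suffices for five baselines, and finally treat general $K$. For a positive instance and $x,y\ge0$, define

$$C(x,y)=\max_{\|v\|_2\le y}\ \sum_{j=1}^K\frac{(x+v_j)^2}{\mu_j^2}.\tag{1}$$

Here $x$ is the evidence each comparison must reach and $v_j$ is its bad luck. A committed design budgets for bad luck of size $y$ in every comparison. In (1), the comparisons share a single allowance.

**Lemma 4.1 (Closed form).** *For $x,y>0$ there is a unique $\kappa\in(0,\min_j\mu_j^2)$ such that*

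$$d_j=\kappa/\mu_j,\qquad\lambda_j=\mu_j-d_j,\qquad t_j=x^2/\lambda_j^2\tag{2}$$

*satisfy $\sum_jd_j^2t_j=y^2$. For this $\kappa$, $C(x,y)=\sum_jt_j$.*

**Proposition 4.2 (What Serial achieves).** *For every $K$, Serial has level $\alpha$. At a positive instance,*

$$P_\theta(\text{miss})\le P(\chi_K^2>y^2)\quad\text{whenever } n\ge1\text{ and }C(x_B,y)\le(n-K)h.\tag{3}$$

*As $\alpha\beta\to0$ with $\alpha,\beta<1/2$, it misses with probability at most $\beta$ on a budget of $(1+o(1))\,C(z_\alpha,z_\beta)$.*

**Theorem 4.3 (The exact budget for at most five baselines).** *Let $K\le5$, let $\theta$ be positive, and let $\alpha<1/(2K)$ and $\beta<1/2$. Then*

$$B^\star(\theta;\alpha,\beta)\ \ge\ C\big(z_\alpha-z_{1/(2K)},\,z_\beta\big)-K\bar c.$$

*Consequently $B^\star\sim C(z_\alpha,z_\beta)$ as $\alpha\beta\to0$ in this range.*

The limit allows any relative rate for the two errors, including a fixed $\alpha$. Knowing the gains in advance is therefore worth nothing to first order. The proof, in Appendices A.4 and A.5, uses an adversary that changes a baseline's mean once the design has measured it enough.

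**Corollary 4.4 (The price of committing).** *In the setting and limit of Theorem 4.3, $B_{\rm com}/B^\star\sim R$, where*

$$1<R:=\frac{(z_\alpha+z_\beta)^2H}{C(z_\alpha,z_\beta)}\le\Big(\frac{z_\alpha+z_\beta}{z_\alpha+z_\beta/\sqrt K}\Big)^2<K.$$

*The middle inequality is an equality exactly when all scores are equal.*

Now fix $a>0$ and run Serial at level $e^{-a^2B/2}$. Call a positive instance *resolvable* if $a^2H<1$. For such an instance, let $b=b(\theta)>0$ solve $C(a,b)=1$, and let $\lambda(\theta)$ be the vector in (2) for $(x,y)=(a,b)$.

For any vector $\lambda$ with $0<\lambda_j<\mu_j$, put $d_j=\mu_j-\lambda_j$. For nonempty $S\subseteq\{1,\dots,K\}$, define

$$\rho_S=\Big(\sum_{j\in S}\lambda_j^{-2}\Big)^{-1/2},\qquad \bar d_S=\rho_S\Big(\sum_{j\in S}\frac{d_j^2}{\lambda_j^2}\Big)^{1/2},\qquad G(\lambda)=\max_S\frac{\max_id_i-\rho_S}{\bar d_S}.\tag{4}$$

**Theorem 4.5 (Where Serial can be beaten).** *Let $K\ge2$ and $a>0$. At a positive instance that is not resolvable, every $a$-valid family has miss exponent zero. At a resolvable instance, Serial has miss exponent at least $b^2$, and some $a$-valid family has miss exponent larger than $b^2$ if and only if $G(\lambda(\theta))>1$.*

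The criterion compares two ways to use the end of the budget. A design can finish the baselines in $S$, or it can return to the hardest baseline and wait for its mean to appear to change. The second option is better precisely when $G>1$.

**Theorem 4.6 (Five baselines, but not six).** *Let $K\ge2$ and $a>0$.*

*(i) Suppose the miss probability of an $a$-valid family tends to zero at every resolvable instance. Then its miss exponent is at most $b(\theta)^2$ at every resolvable $\theta$. In particular, Serial's exponent equals $b(\theta)^2$.*

*(ii) A uniformly optimal family exists if and only if $K\le5$. In that case Serial is one.*

Part (i) shows that improving on Serial has a severe cost. A family that does better at one instance loses consistency at another.

**Theorem 4.7 (Any number of baselines).** *For every $K\ge2$, positive $\theta$, $\alpha<1/(2K)$ and $\beta<1/2$,*

$$B^\star(\theta;\alpha,\beta)\ \ge\ \tfrac12\,C\big(z_\alpha-z_{1/(2K)},\,z_\beta\big)-K\bar c.$$

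*Hence Serial needs at most $(2+o(1))B^\star$ as $\alpha\beta\to0$. For every $r_0<2$, there are $K$, a positive instance, and a sequence $(\alpha,\beta)\to(0,0)$ along which $C(z_\alpha,z_\beta)\ge r_0B^\star$.*

## 5 Results

The numbers below come from the formulas of Section 4.

### 5.1 How far can TEAM-Design be improved?

**Intuition.** An adaptive design can pass the savings from a lucky comparison to an unlucky one. This helps most when both comparisons take a large share of the budget.

**Setting.** Take $K=2$ and compare the best committed design, given the true gains, with the best design of any kind.

**Finding.** For equal scores, the limiting ratio of their budgets is as follows.

| Limit of $z_\beta/z_\alpha$ | $0$ | $1/2$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|---|
| $B_{\rm com}/B^\star$ | $1$ | $1.23$ | $24-16\sqrt2\approx1.37$ | $1.54$ | $2$ |

For unequal scores, $R\le H\min_j\mu_j^2$. At the headline instance $(0.02,0.10)$ of the Gaussian study in [1], this bound is $1.04$, so no design saves more than 4% over the committed oracle to first order. The balanced case, which offers TEAM-Design no imbalance to use, offers an adaptive design the most.

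### 5.2 What changes with a sixth baseline?

**Intuition.** Evidence from an apparent change in one baseline is shared by all the others. It becomes a good purchase once enough comparisons are waiting for it.

**Setting.** Take $\mu=\sigma(1,1.1,\dots,1.1)$ and $\kappa=0.99\sigma^2$. Then $d=\sigma(0.99,0.9,\dots,0.9)$ and $\lambda=\sigma(0.01,0.2,\dots,0.2)$. Choose $\sigma$ so that $a^2\sum_j\lambda_j^{-2}=1$. The instance is resolvable because $\mu_j>\lambda_j$, and $\lambda=\lambda(\theta)$ by Lemma 4.1.

**Finding.** For $S=\{2,\dots,K\}$ we have $d_1-\bar d_S=0.09\sigma$ and $\rho_S=0.2\sigma/\sqrt{K-1}$. Since $0.2/\sqrt5<0.09$, we get $G>1$ for every $K\ge6$. At $K=5$, $\rho_S=0.1\sigma$ and the inequality fails.

### 5.3 Scope conditions

The lower bounds in Theorems 4.3 and 4.7 hold at finite budgets, but the upper bound matches only asymptotically. Serial pays for repeated looks, and we do not claim that it beats TEAM-Design at moderate targets such as $\alpha=0.05$, $\beta=0.2$.

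The designs that beat Serial can claim victory over a baseline they have not certified. They mark the limit of the converse and are not recommended for use.

## 6 Conclusion

With two baselines and Gaussian replays, the allocation of [1] can be improved by a factor of up to two and no further. One rule achieves the whole first-order improvement at every instance, without a pilot. It remains optimal through five baselines, and from six onward no design is optimal everywhere.

**Limitations.** Variances are known, and each replay uses a fresh task. The bounds therefore do not cover savings from correlated replays of the same task. Where $G>1$, we bracket the best tuned budget within a factor of two but do not compute it.

## Appendix A. Proofs

We say that a probability *has exponent at least $e$* if it is at most $\exp\{-(e-o(1))B/2\}$.

### A.1 Proof of Lemma 4.1

Put $v_j^*=d_j\sqrt{t_j}=x\kappa/(\mu_j^2-\kappa)$. As $\kappa$ runs through $(0,\min_j\mu_j^2)$, the norm $\|v^*\|$ increases continuously from $0$ to $\infty$. So exactly one $\kappa$ gives $\|v^*\|=y$. Also $(x+v_j^*)^2/\mu_j^2=t_j$. For every $v$,

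$$\|v\|^2-y^2-\kappa\Big\{\sum_j\frac{(x+v_j)^2}{\mu_j^2}-\sum_jt_j\Big\}=\sum_j\Big(1-\frac{\kappa}{\mu_j^2}\Big)(v_j-v_j^*)^2,\tag{5}$$

because both sides are quadratics with the same Hessian whose value and gradient vanish at $v^*$. The right side is positive unless $v=v^*$. Hence $v^*$ is the unique maximizer in (1), and $C(x,y)=\sum_jt_j$. ∎

We record two further facts. For $t'\ge0$, apply (5) with $v_j=(\mu_j\sqrt{t'_j}-x)_+$ to get

$$\sum_jt'_j\ge C(x,y)\ \Longrightarrow\ \sum_j\big(\mu_j\sqrt{t'_j}-x\big)_+^2\ge y^2,\quad\text{with equality only at }t'=t.\tag{6}$$

Directly from (1), $\sqrt C$ is homogeneous of degree one, and it is increasing and $\sqrt H$-Lipschitz in each argument. Moreover $C(x,0)=x^2H$ and

$$(x+y)^2/\min_j\mu_j^2\le C(x,y)\le(x+y)^2H.$$

### A.2 Proof of Proposition 4.2

If $\mu_j\le0$, each of at most $n$ looks certifies $j$ with probability at most $\alpha/n$. This gives the level.

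Imagine an infinite stream of batches for each baseline, and let $\tau_j$ be the total size at which $j$ is certified. The $\tau_j$ are independent, and Serial misses exactly when $\sum_j\tau_j>nh$. For $t>0$, looking at the first multiple of $h$ that is at least $t$ gives

$$P(\tau_j>t+h)\le\Phi(x_B-\mu_j\sqrt t).$$

Thus $\tau_j$ is stochastically dominated by $h+(x_B+Z_j)_+^2/\mu_j^2$, with independent standard normals $Z_j$. On $\{\|Z\|\le y\}$, these bounds sum to at most $Kh+C(x_B,y)$. This proves (3).

For the last claim, let $L=z_\alpha+z_\beta\to\infty$ and fix $\epsilon>0$. Take $B=(1+\epsilon)C(z_\alpha,z_\beta)$, which is of order $L^2$. Then $(n-K)h=B-O(\sqrt B)$, and

$$x_B\le\sqrt{2\log(n/\alpha)}\le z_\alpha+o(L).$$

By Gaussian concentration, $y=\sqrt K+\sqrt{2\log(1/\beta)}=z_\beta+O(1)$ satisfies $P(\chi_K^2>y^2)\le\beta$. The Lipschitz property gives $C(x_B,y)\le(1+o(1))C(z_\alpha,z_\beta)$, so (3) eventually applies. ∎

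### A.3 A change of measure

Fix $\theta$, with scores $\mu$, and fix a design. A replay of $(j,w)$ has *drift* $\nu$ if its law is

$$\mathcal N\big(\theta_{jw}+(\nu-\mu_j)\sqrt{s_{jw}c_{jw}},\ s_{jw}\big).$$

An *environment* assigns a drift to each replay as a function of the history and the replay chosen. For a vector $\nu$, let $P_\nu$ be the environment that always gives baseline $j$ drift $\nu_j$. It is a genuine instance with scores $\nu$, and $P_\mu$ is $\theta$ itself. Let $P_\nu^{(j)}$ be the null instance obtained by replacing $\nu_j$ with $0$.

For environments $P$ and $Q$, define a function of the history by

$$D^2(P,Q)=\sum_kc_k(\nu_k^P-\nu_k^Q)^2,$$

where $c_k$ is the cost of the $k$th replay. Each summand is the squared standardized difference between the two means.

**Lemma A.1.** *If $u>0$ and $E$ is an event contained in $\{D(P,Q)\le u\}$, then $Q(E)\le\Phi\{\Phi^{-1}(P(E))+u\}$.*

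*Proof.* Let $Q'$ follow $Q$ until the first replay that would take the running sum above $u^2$, and follow $P$ from that replay on. Then $Q'(E)=Q(E)$, and $D(P,Q')\le u$ on every history. Append one more unit-variance normal observation, with mean $0$ under $P$ and mean $\{u^2-D^2(P,Q')\}^{1/2}$ under $Q'$.

The log-likelihood ratio of $Q'$ to $P$ is now $M-u^2/2$, where $M=\sum_kg_k\xi_k$. Under $P$ the $\xi_k$ are conditionally standard normal, the $g_k$ are predictable, and $\sum_kg_k^2=u^2$. The number of terms is bounded, so $E_P\exp(rM-r^2u^2/2)=1$ for all real $r$. Hence $M\sim\mathcal N(0,u^2)$ under $P$ and $M\sim\mathcal N(u^2,u^2)$ under $Q'$. The Neyman–Pearson lemma finishes the proof. ∎

### A.4 The basic lower bound

**Proposition A.2.** *Let $0<\lambda_j<\mu_j$ and $0<x\le z_\alpha-z_{1/(2K)}$. Put $d_j=\mu_j-\lambda_j$, $G_+=\max\{1,G(\lambda)\}$ and $y^2=x^2\sum_jd_j^2/\lambda_j^2$. If*

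$$B\le x^2\sum_j\lambda_j^{-2}-K\bar c,$$

*then every level-$\alpha$ design with budget $B$ misses at $\theta$ with probability at least $\Phi(-G_+y)$.*

*Proof.* **The adversary.** Give baseline $j$ a reserve $r_j$, initially $x^2/\lambda_j^2$. Call $j$ *open* while $r_j\ge\bar c$, and *closed* otherwise. Let $S$ be the current set of open baselines. The environment $Q$ answers a replay of cost $c$ as follows.

- If the replayed baseline $j$ is open, use drift $\lambda_j$ and reduce $r_j$ by $c$.
- If the replayed baseline $i$ is closed, use drift $\min\{\mu_i,\lambda_i+\rho_S\}$ and reduce every open $r_j$ by $c\rho_S^2/\lambda_j^2$.

In both cases the reductions sum to $c\le\bar c$ and affect only open reserves. So the reserves stay nonnegative, and their total stays at least $K\bar c$. Some baseline is therefore open at all times, including at the end. A closed baseline never reopens.

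**The design cannot safely claim.** While $j$ is open, each replay adds to $D^2(P_\lambda^{(j)},Q)$ at most $\lambda_j^2$ times the reduction in $r_j$. Indeed, a replay of $j$ adds $c\lambda_j^2$, a replay of another open baseline adds nothing, and a replay of a closed baseline adds at most $c\rho_S^2$. Thus $D(P_\lambda^{(j)},Q)\le x$ whenever $j$ is open at the end. By Lemma A.1,

$$Q(\text{claim and }j\text{ open at the end})\le\Phi(x-z_\alpha)\le\frac1{2K}.$$

Summing over $j$ gives $Q(\text{no claim})\ge1/2$.

**The adversary stays close to the truth.** A replay of an open baseline $j$ adds $cd_j^2$ to $D^2(P_\mu,Q)$. A replay of a closed baseline $i$ adds

$$c(d_i-\rho_S)_+^2\le G_+^2\,c\,\bar d_S^2=G_+^2\sum_{j\in S}d_j^2\,\frac{c\rho_S^2}{\lambda_j^2}.$$

In both cases the addition is at most $G_+^2\sum_jd_j^2\cdot(\text{reduction in }r_j)$. Hence $D(P_\mu,Q)\le G_+y$ on every history. Lemma A.1 gives $1/2\le\Phi\{\Phi^{-1}(P_\mu(\text{miss}))+G_+y\}$, which is the claim. ∎

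**Lemma A.3.** *If $K\le5$, $0<\kappa<\min_j\mu_j^2$ and $\lambda_j=\mu_j-\kappa/\mu_j$, then $G(\lambda)\le1$.*

*Proof.* Let $d_*=\max_id_i$. Every $\mu_j$ exceeds $\sqrt\kappa$, so $d_*<\sqrt\kappa$ and

$$0\le d_*-d_j<\sqrt\kappa-\frac\kappa{\mu_j}=\lambda_j\,\frac{\sqrt\kappa}{\mu_j+\sqrt\kappa}<\frac{\lambda_j}2.$$

The difference $d_*-d_j$ vanishes for at least one $j$. By the triangle inequality,

$$\frac{d_*-\bar d_S}{\rho_S}=\Big\|\Big(\frac{d_*}{\lambda_j}\Big)_{j\in S}\Big\|-\Big\|\Big(\frac{d_j}{\lambda_j}\Big)_{j\in S}\Big\|\le\Big\|\Big(\frac{d_*-d_j}{\lambda_j}\Big)_{j\in S}\Big\|\le\frac{\sqrt{K-1}}2\le1.$$

Thus $d_*-\rho_S\le\bar d_S$ for every $S$. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

Let $x=z_\alpha-z_{1/(2K)}>0$, and suppose $B<C(x,z_\beta)-K\bar c$. Choose $y\in(0,z_\beta)$ with $B\le C(x,y)-K\bar c$, and take $\lambda$ from Lemma 4.1. By Proposition A.2 and Lemma A.3, every level-$\alpha$ design misses with probability at least $\Phi(-y)>\beta$. This proves the finite-sample bound. The Lipschitz property of $\sqrt C$ and Proposition 4.2 give the asymptotic statement.

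For the corollary, condition on a committed design's pilot and list, and let $B_j$ be its spending on baseline $j$. Some $j$ has

$$D^2(P_\mu^{(j)},P_\mu)=\mu_j^2B_j\le B/H.$$

By Lemma A.1, the power is at most $\Phi(\sqrt{B/H}-z_\alpha)$. Hence $B_{\rm com}\ge(z_\alpha+z_\beta)^2H$. Conversely, buy one batch of size $(z_\alpha+z_{\beta/K})^2/\mu_j^2$ for each $j$, and require all $K$ one-sided level-$\alpha$ tests to reject. This design has level $\alpha$ and misses with probability at most $\beta$. Therefore $B_{\rm com}\sim(z_\alpha+z_\beta)^2H$.

Take $(x,y)=(z_\alpha,z_\beta)$ in (1). Every coordinate of the maximizer $v^*$ lies in $(0,z_\beta)$, so $R>1$. The feasible point $v_j=z_\beta/\sqrt K$ gives the upper bound on $R$. It equals the unique maximizer exactly when all scores are equal. ∎

### A.6 Proof of Theorem 4.5

**Serial.** At level $e^{-a^2B/2}$ we have $x_B/\sqrt B\to a$. For $b'<b$, the condition in (3) eventually holds with $y=b'\sqrt B$. So Serial's miss exponent is at least $b^2$.

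**The converse.** Suppose $0<\lambda_j<\mu_j$ and $a^2\sum_j\lambda_j^{-2}\ge1$. Then every $a$-valid family satisfies

$$e_\pi(\theta)\le\max\{1,G(\lambda)\}^2\,a^2\sum_jd_j^2/\lambda_j^2.\tag{7}$$

When $a^2\sum_j\lambda_j^{-2}>1$, this follows from Proposition A.2 with $x=a'\sqrt B$ and $a'<a$ close to $a$. In the case of equality, apply the strict case to $(1-\epsilon)\lambda$ and let $\epsilon\to0$.

At an instance that is not resolvable, take all $d_j$ equal to $d$. Then $G<1$, and (7) tends to zero with $d$. At a resolvable instance with $G(\lambda(\theta))\le1$, inequality (7) gives $e_\pi(\theta)\le b^2$.

**A better design when $G>1$.** Take $\lambda,d,t$ from (2) with $(x,y)=(a,b)$. Thus $\sum_jt_j=1$, $\lambda_j^2t_j=a^2$ and $\sum_jd_j^2t_j=b^2$. Number the baselines so that $d_1$ is largest, and choose $S$ with $d_1-\rho_S>\bar d_S$.

Start from the weights $\omega_j=\mathbf 1\{j\in S\}\rho_S^2/\lambda_j^2$, which sum to one. Choose $\rho$ slightly above $\rho_S$, and then perturb the weights so that all are positive, still sum to one, and satisfy

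$$\rho<d_1,\qquad\lambda_j^2\omega_j<\rho^2\ \text{ for all }j,\qquad\sum_j\omega_jd_j^2<(d_1-\rho)^2.$$

Put $u_j=t_j-\gamma\omega_j$. Take $\gamma>0$ so small that all $u_j>0$ and $\lambda_j^2\omega_j<\rho^2u_1/(u_1+\gamma)$ for all $j$. Then the following inequalities hold at $\eta=0$:

$$u_j(\lambda_j-\eta)^2+\frac{\gamma u_1}{\gamma+u_1}(\rho-\eta)^2>a^2\quad\text{for all }j,\tag{8}$$

$$\sum_ju_j(d_j-\eta)^2+\gamma(d_1-\rho)^2>b^2.\tag{9}$$

Fix $\eta>0$, smaller than $\rho$ and every $\lambda_j$ and $d_j$, for which they still hold.

Write $m_j(u)=U_j(uB)/(uB)$. Sizes are rounded down to multiples of $h$, which changes exponents by $o(1)$. The design uses Serial's batches and threshold.

1. Run each baseline $j$ until it is certified or reaches size $u_jB$.
2. If none is certified and $|m_j(u_j)-\lambda_j|\le\eta$ for all $j$, take a *detour*. Spend all remaining batches, of total size $(\gamma+o(1))B$, on baseline 1. Let $m'$ be their total output divided by their total size, and claim if $m'\ge\lambda_1+\rho$.
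3. Otherwise, finish Serial.

**Validity.** A claim without a detour is a claim by Serial. Now consider claims on the detour. If a baseline $j\ne1$ has nonpositive score, such a claim requires the independent events

$$m_j(u_j)\ge\lambda_j-\eta\qquad\text{and}\qquad m'-m_1(u_1)\ge\rho-\eta.$$

Under every instance, the difference in the second event is centered normal with variance $(1/\gamma+1/u_1+o(1))/B$. So the exponent is at least the left side of (8). If baseline 1 has nonpositive score, the exponent is at least $u_1(\lambda_1-\eta)^2+\gamma(\lambda_1+\rho)^2$, which is at least the left side of (8) for $j=1$. These bounds are uniform over null instances, so the family is $a$-valid.

**Misses on the detour.** These require the independent events $m_j(u_j)\le\lambda_j+\eta$, for all $j$, and $m'<\lambda_1+\rho$. Their exponent at $\theta$ exceeds $b^2$ by (9).

**Misses without a detour.** These require $\sum_j\tau_j>nh$. Hence there is a vector $t'\ge0$ such that each $t'_jB$ is a multiple of $h$, each $t'_jB<\tau_j$, and $\sum_jt'_j=(n-K)h/B=1-o(1)$. There are only $e^{o(B)}$ such vectors, so it suffices to bound each one uniformly.

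For fixed $t'$, we must have $U_j(t'_jB)\le x_B\sqrt{t'_jB}$ for every $j$. This event has exponent at least

$$g(t')=\sum_j\big(\mu_j\sqrt{t'_j}-a\big)_+^2.$$

Fix a small $\zeta>0$. If $\|t'-t\|_\infty\ge\zeta$, then (6) and compactness give $g(t')\ge b^2+\delta$ for all large $B$, with $\delta=\delta(\zeta)>0$.

Suppose instead that $\|t'-t\|_\infty<\zeta$. For small $\zeta$ and large $B$, we have $t'_j>u_j$ and $m_j(t'_j)\le\lambda_j+\eta/2$ for all $j$. No baseline was certified in step 1, so the absence of a detour means that $|m_i(u_i)-\lambda_i|>\eta$ for some $i$. One of two events must then occur.

- $m_i(t'_i)<\lambda_i-\eta/2$. This replaces the $i$th term of $g$ by $t'_i(d_i+\eta/2)^2$.
- $|m_i(u_i)-m_i(t'_i)|>\eta/2$. This difference is centered normal with variance at most $(1+o(1))/(u_iB)$, and it is independent of all the $m_j(t'_j)$. So the event adds at least $u_i\eta^2/4$ to the exponent.

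In either case the exponent is at least $b^2+\min_iu_i\,\eta^2/4-O(\zeta)$, which exceeds $b^2$ for small $\zeta$. Every way of missing therefore has exponent bounded below by a constant larger than $b^2$. ∎

### A.7 Proof of Theorem 4.6

**Part (i).** Fix a resolvable $\theta$, with $\lambda,d,t$ as in the construction of Appendix A.6, and fix a small $\gamma>0$. Put

$$\Lambda=\max_i\lambda_i^2\sum_j\lambda_j^{-2},\qquad\eta=\frac1{1+\Lambda},\qquad\epsilon=\frac{\gamma\eta}2,\qquad\ell=\frac\lambda{\sqrt{1-\epsilon}},\qquad A^2=a^2\,\frac{1-2\epsilon}{1-\epsilon}.$$

Then $A<a$ and $a^2\sum_j\ell_j^{-2}=1-\epsilon$. So $P_\ell$ is resolvable, and under it the family claims with probability tending to one.

**Consistency fixes the allocation.** Let $B_j$ be the amount spent on baseline $j$. On the event $B_j<(t_j-2\epsilon)B$,

$$D^2(P_\ell^{(j)},P_\ell)=\ell_j^2B_j\le A^2B.$$

By Lemma A.1 and $a$-validity, the $P_\ell$-probability of claiming on this event tends to zero. Hence $B_j\ge(t_j-2\epsilon)B$ for all $j$, with $P_\ell$-probability tending to one.

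Call a replay *early* if the total spent, including that replay, is at most $(1-\gamma)B$. Call it *late* otherwise. Late replays cost at most $\gamma B+\bar c$ in total. Let $F$ be the event that the early spending on each $j$ is at least $(t_j-3\gamma)B$. Then $P_\ell(F)\to1$.

**A late change prevents the claim.** Let $Q$ give baseline $j$ drift $\ell_j$ on early replays and $(1-\eta)\ell_j$ on late ones. The event $F$ depends only on the early history, so $Q(F)\to1$.

Let $B^{\rm e}$ and $B^{\rm l}$ be the total early and late spending. Since $(1-\eta)^2+\eta^2\Lambda=1-\eta$, every history satisfies

$$\sum_j\ell_j^{-2}D^2(P_\ell^{(j)},Q)\le B^{\rm e}+\{(1-\eta)^2+\eta^2\Lambda\}B^{\rm l}=\eta B^{\rm e}+(1-\eta)(B^{\rm e}+B^{\rm l})\le(1-2\epsilon)B.$$

As $\sum_j\ell_j^{-2}=(1-\epsilon)/a^2$, some $j$ has $D^2(P_\ell^{(j)},Q)\le A^2B$. Lemma A.1 and a union bound over $j$ give $Q(\text{claim})\to0$.

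**Returning to $\theta$.** On $F$ we have $B_j\le(t_j+3K\gamma)B$ for every $j$. Also $\ell=\lambda+O(\gamma)$, and late replays have bounded drifts and cost $O(\gamma B)$. So on $F$, for large $B$,

$$D^2(P_\mu,Q)\le\{b^2+O(\gamma)\}B.$$

Apply Lemma A.1 to $F\cap\{\text{no claim}\}$, whose $Q$-probability tends to one. This gives $e_\pi(\theta)\le b^2+O(\gamma)$. Let $\gamma\to0$.

**Part (ii).** For $K\le5$, Theorem 4.5 and Lemma A.3 show that Serial is uniformly optimal.

For $K\ge6$, suppose $\pi$ is uniformly optimal. It does at least as well as Serial, so its miss probability tends to zero at every resolvable instance. Part (i) then gives $e_\pi(\theta)\le b(\theta)^2$ at all of them. But the instance in Section 5.2 has $G>1$, so by Theorem 4.5 another $a$-valid family does strictly better there. This is a contradiction. ∎

### A.8 Proof of Theorem 4.7

**The lower bound.** Let $x=z_\alpha-z_{1/(2K)}$ and $0<y<z_\beta$. Choose $d\in(0,\min_j\mu_j)$ so that $\lambda_j=\mu_j-d$ satisfies

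$$L:=x^2\sum_j\lambda_j^{-2}=y^2/d^2.$$

Such a $d$ exists by monotonicity and continuity. All the $d_j$ are equal, so $G(\lambda)<1$, and Proposition A.2 gives $B^\star\ge L-K\bar c$. By Cauchy–Schwarz and $\lambda_j^2+d^2\le\mu_j^2$,

$$\frac{(x+v_j)^2}{\mu_j^2}\le\frac{x^2}{\lambda_j^2}+\frac{v_j^2}{d^2}.$$

Summing gives $C(x,y)\le2L$. Let $y\uparrow z_\beta$. The statement about Serial follows from Proposition 4.2.

**Sharpness.** Fix $\epsilon\in(0,1/4)$, and put $a^2=\epsilon^3(1-\epsilon)$ and $b^2=(1-\epsilon)(1-2\epsilon)^2$. Take

$$\mu_1=1,\qquad\mu_2=\dots=\mu_K=r:=\frac{a\sqrt{K-1}}{(1-\epsilon)^{3/2}},$$

with $K$ so large that $1/r\le\epsilon\sqrt{1-\epsilon}$.

Buy one batch of size $\epsilon B$ for baseline 1, and let $m$ be its output divided by its size.

- If $m\ge\epsilon$, run Serial on the other baselines with the remaining budget, at level $e^{-a^2B/2}$. Claim if it does.
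- If $m<\epsilon$, buy one batch of size $(1-\epsilon)B-2\bar c$ for baseline 1. Claim if its output divided by its size, $m'$, is at least $2\epsilon$.

A false claim in the first branch requires either a false claim by Serial or $m\ge\epsilon$ when baseline 1 has nonpositive score. The latter has exponent at least $\epsilon^3\ge a^2$. A claim in the second branch requires $m'-m\ge\epsilon$, which has exponent at least $\epsilon^2\cdot\epsilon(1-\epsilon)=a^2$ under every instance. So the family is $a$-valid.

At the chosen instance, a miss in the second branch requires $m'<2\epsilon$, which has exponent at least $b^2$. For the first branch, let $C'$ be the function (1) for baselines $2,\dots,K$. Then

$$\sqrt{C'(a,1)}=\frac{a\sqrt{K-1}+1}{r}\le\sqrt{1-\epsilon}.$$

By (3), a miss in that branch has exponent at least $1>b^2$.

Now take $0<a'<a$ and $0<b'<b$, and set $\alpha=e^{-a'^2B/2}$ and $\beta=e^{-b'^2B/2}$. For large $B$ the design shows that $B^\star\le B$, while $C(z_\alpha,z_\beta)/B\to C(a',b')$. Taking $v=(b,0,\dots,0)$ in (1) gives

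$$C(a,b)\ge b^2+(1-\epsilon)^3,$$

and the right side tends to $2$ as $\epsilon\to0$. Choosing $\epsilon$ small and $(a',b')$ close to $(a,b)$ makes $C(a',b')>r_0$. ∎
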